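# Convergence of solutions and prices in randomly perturbed infinite dimensional linear programs

Claude

*Autonomous unpublished manuscript*

We study linear programs with bounded variables and coefficients, boundedly many nonzeros in each row and column, and constraints that may be violated at unit price. Costs and right-hand sides are perturbed independently, for example by Gaussian noise of any fixed positive variance around bounded means.

For finite programs we prove an error bound whose constant does not depend on the size of the program. Among plans within $\delta$ per variable of the optimal value, the largest squared distance from the optimum has expectation $O(\sqrt\delta\log(1/\delta))$ per variable. The same holds for prices, and the exponent is best possible.

For undiscounted infinite staircase programs we prove that each finite horizon decision and price converges in mean square, provided $\sum_i \ell_i^{-1/2}/\log(2+\ell_i)=\infty$. Here $\ell_i$ bounds the number of coefficients linking stages $i$ and $i+1$. The limit is the same for all continuations chosen independently of the noise. This covers finite range programs on the three-dimensional lattice. Both theorems fail if only the costs are perturbed.

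*Key words:* Infinite dimensional linear program, duality, error bound, forecast horizon, smoothed analysis.

## 1. Introduction

Our subject is the staircase program

$$\text{(P)}\qquad \min \sum_{i=1}^\infty (c_i'x_i+\mathbf 1'v_i)$$

subject to

$$A_{i,i-1}x_{i-1}+A_{ii}x_i+v_i\ge b_i,\qquad 0\le x_i\le \mathbf 1,\qquad v_i\ge0\qquad(i=1,2,\dots),$$

together with its natural dual

$$\text{(D)}\qquad \max \sum_{i=1}^\infty (b_i'y_i-\mathbf 1'z_i)$$

subject to

$$A_{ii}'y_i+A_{i+1,i}'y_{i+1}-z_i\le c_i,\qquad 0\le y_i\le \mathbf 1,\qquad z_i\ge0\qquad(i=1,2,\dots).$$

Here $x_i\in\mathbb R^{n_i}$, $y_i\in\mathbb R^{m_i}$ and $x_0=0$. The shortage variables $v_i$ put a ceiling on prices, and units are chosen so that this ceiling and the upper bounds equal one. The stage sizes may be unbounded. There is no discounting, so the two series usually diverge, and we work with finite truncations and with pairs satisfying complementary slackness.

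Romeijn, Smith and Bean (1992) developed duality for staircase programs by passing to the limit in finite truncations. They showed that accumulation points of the truncated optima satisfy complementary slackness. For summable costs and uniformly bounded stages, they deduced strong duality from weak duality and a transversality condition that prices tend to zero. Romeijn and Smith (1998) and Ghate (2015) carried the duality theory further.

A planner who solves a truncation also needs to know whether its decisions and prices settle down, and how long a horizon that takes. In the discounted case, convergence is equivalent to uniqueness of the accumulation point (Schochetman and Smith, 1989), and uniqueness is generic in some models (Bean and Smith, 1984). We ask what happens without discounting and with arbitrarily large stages.

The usual quantitative tools depend on the size of the program or on its conditioning. Hoffman's (1952) error bound has a constant that can grow with the dimension. Random perturbation gives bounds that deteriorate polynomially with the dimension (Beier and Vöcking, 2006; Dunagan, Spielman and Teng, 2011; Friedlander, 2026). Shin, Anitescu and Zavala (2022) obtain size-independent decay of sensitivity for small changes in the data, assuming uniform second order and constraint qualification conditions. Gamarnik, Goldberg and Weber (2014) obtain correlation decay when the noise is strong relative to the interactions. That all near-optimal solutions of a large random problem are close to the optimum is known for particular models (Aldous, 2001; Aldous, Bordenave and Lelarge, 2009).

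There is also a known obstruction. The ground state problem of the random field Ising model is a program of the form (P) with random costs. Weak noise removes its dependence on boundary conditions in two dimensions (Aizenman and Wehr, 1990; see Dario, Harel and Peled, 2024, for spatial averages in general spin systems). It does not do so in three (Imbrie, 1985).

We show that this obstruction disappears when the noise treats (P) and (D) alike. Shifting $b$ along a column of the matrix has the same effect as shifting the bounds of the corresponding variable. Two different solutions therefore have a chance of being separated by a bound, and random costs make that separation expensive.

The following assumptions are in force for all programs in the paper, except where stated otherwise. Their constants satisfy $a,\phi\ge1$.

**Assumption A.** The constraint matrix $A$ is deterministic. Each row and each column has at most $a$ nonzero entries, all of absolute value at most one.

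**Assumption B.** The entries of $b$ and $c$ are independent. Each has a density that is at most $\phi$ everywhere and at least $1/\phi$ on $[-a-1,a+1]$.

Assumption B holds if bounded nominal data receive independent Gaussian perturbations of any fixed variance $\sigma^2>0$. No stationarity or sign pattern is assumed. The letter $K$ denotes constants that depend only on $a$ and $\phi$ and may change from line to line.

Section 2 collects facts about finite programs. Section 3 proves the error bound and derives from it forecast horizons, for average accuracy, that do not depend on the stage size. Section 4 proves convergence of individual decisions and prices. Section 5 applies the results to production planning with many items.

## 2. Mathematical preliminaries

A *finite program* has finitely many rows and columns, not necessarily in staircase form. For $x$ and $y$ in the unit boxes put $L(x,y)=c'x+y'(b-Ax)$. Eliminating $v$ and $z$ gives the objectives

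$$C(x)=\max_yL(x,y)=c'x+\sum_k(b-Ax)_k^+,$$

$$B(y)=\min_xL(x,y)=b'y-\sum_j(A'y-c)_j^+ .$$

Their common optimal value is $V$. The subscripts $j$ and $k$ denote single columns and rows, while $i$ and $t$ denote stages.

Write $r=c-A'y$ and $s=Ax-b$. A pair $(x,y)$ is optimal exactly when, for all $j$ and $k$,

$$\begin{aligned}&r_j>0\Rightarrow x_j=0,\qquad r_j<0\Rightarrow x_j=1,\\ &s_k>0\Rightarrow y_k=0,\qquad s_k<0\Rightarrow y_k=1.\end{aligned}\tag{2.1}$$

For (P) and (D), a pair in the unit boxes that satisfies (2.1) is called *complementary*. No change in finitely many coordinates improves either member of such a pair. The truncation (P($N$)) keeps the variables and constraints of the first $N$ stages.

The substitution $(x,y,A,b,c)\mapsto(y,x,-A',-c,-b)$ exchanges a finite program with its dual and preserves both assumptions. We refer to it as *symmetry*.

The value $V$ is concave in $c_j$, with every optimal $x_j$ as a supergradient. It is convex in $b_k$, with every optimal $y_k$ as a subgradient. Hence, whatever the other data, the optimal $x_j$ is unique for almost every $c_j$, and the optimal $y_k$ is unique for almost every $b_k$.

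For a given column $j$ and row $k$, and $\lambda,\mu>0$, define the nonnegative second differences

$$F_\lambda=\frac{2V(c_j)-V(c_j+\lambda)-V(c_j-\lambda)}{\lambda^2},\qquad G_\mu=\frac{V(b_k+\mu)+V(b_k-\mu)-2V(b_k)}{\mu^2}.$$

**Lemma 2.1.** *For any values of the remaining data,*

$$\int F_\lambda\,dc_j=1,\qquad \int G_\mu\,db_k=1,\qquad \iint F_\lambda G_\mu\,dc_j\,db_k\le1 .$$

*Consequently $\mathbb EF_\lambda\le\phi$, $\mathbb EG_\mu\le\phi$ and $\mathbb E[F_\lambda G_\mu]\le\phi^2$.*

**Proof.** See the Appendix. □

The first two statements are a continuous form of the isolation argument used by Beier and Vöcking (2006). The third is a finite difference version of the classical fact that the integral of a Hessian determinant is a boundary term.

A *basis* consists of a set $J$ of columns and a set $I$ of rows with $A_{IJ}$ square and nonsingular (possibly empty), together with an assigned value 0 or 1 for each $x_j$, $j\notin J$, and each $y_k$, $k\notin I$. The equations $s_I=0$ and $r_J=0$ then determine a pair $(x,y)$, and the maps

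$$b\mapsto(x_J,s_{I^c}),\qquad c\mapsto(y_I,r_{J^c})\tag{2.2}$$

are affine bijections.

The *cell* of the basis is the set of $(b,c)$ for which the entries of $x_J$ and $y_I$ lie in $(0,1)$, and the entries of $s_{I^c}$ and $r_{J^c}$ are positive where 0 was assigned and negative where 1 was assigned. In the coordinates (2.2), a cell is a product of open intervals.

**Lemma 2.2.** *The cells are disjoint and contain almost every $(b,c)$. On each cell, the pair determined by its basis is the only optimal pair.*

**Proof.** See the Appendix. □

We also need a normalization of the noise. Moving $b_k$ within $(a,\infty)$ or within $(-\infty,-a)$ adds a constant to $C$ on the unit box and changes no optimal pair. Each of these tails has probability at least $1/\phi$. We may therefore redistribute each tail with density proportional to $e^{-|z|}$, keeping its probability. The new density $\rho$ satisfies

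$$\phi^{-1}e^{-(|z|-a)^+}\le\rho(z)\le\phi\, e^{-(|z|-a)^+},$$

and hence

$$\rho\le\phi,\qquad \rho(z+u)\le3\phi^2\rho(z)\quad(|u|\le1).\tag{2.3}$$

Thus (2.3) may be assumed for the entries of $b$ in any statement about $C-V$. It may be assumed for both $b$ and $c$ in any statement about optimal pairs.

The remaining notation is as follows.

- $(x(N),y(N))$: the almost surely unique optimal pair of (P($N$)).
- $C(x;N)$, $B(y;N)$: the objectives of (P($N$)) and its dual.
- $\ell_i\ge1$: a bound on the number of nonzero entries of $A_{i+1,i}$.
- $w_N=\sum_{i\le N}(m_i+n_i)$.
- $\|\cdot\|$: the Euclidean norm.
- $\omega(\delta)=\sqrt\delta\,\log(2+1/\delta)$.

## 3. An error bound independent of size

Random costs alone do not force near-optimal solutions to be near the optimum. Take cubic expander graphs on $n$ vertices, in which every set $S$ of at most $n/2$ vertices has at least $\gamma|S|$ outgoing edges. For each edge $jj'$ impose the rows $x_j-x_{j'}\ge0$ and $x_{j'}-x_j\ge0$. Then

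$$C(x)=c'x+\sum_{jj'}|x_j-x_{j'}|,$$

and the minimum is attained at the indicator of a set. Let the $c_j$ be independent centered Gaussians with standard deviation $\sigma\le\gamma/4$.

Let $V_0$ and $V_1$ be the minima over sets of size at most $n/2$ and at least $n/2$, attained at $S_0$ and $S_1$. Since $V_1(c)=\mathbf 1'c+V_0(-c)$, the two have equal means. Each has variance at most $\sigma^2n$ by the Gaussian Poincaré inequality. Comparison with the empty set and the full set gives $\gamma|S_0|\le\|c\|_1$ and $\gamma|S_1^c|\le\|c\|_1$.

With probability tending to one, therefore, both sets are within $n^{2/3}$ of the optimal value and they differ in at least $n/2$ coordinates. Under Assumption B this cannot happen, whatever the structure of the matrix.

**Theorem 3.1 (Error bound).** *Let a finite program satisfy Assumptions A and B, and let $(x^*,y^*)$ be its optimal pair. For every fixed set $T$ of at most $n$ columns and every $\delta>0$,*

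$$\mathbb E\,\sup\Big\{\sum_{j\in T}(x_j-x_j^*)^2:\ 0\le x\le\mathbf 1,\ C(x)\le V+\delta n\Big\}\le Kn\,\omega(\delta).$$

*The same bound holds for $\sum_{k\in T}(y_k-y_k^*)^2$, where $T$ is a fixed set of at most $n$ rows and the supremum is over $0\le y\le \mathbf 1$ with $B(y)\ge V-\delta n$.*

**Proof.** By symmetry it suffices to treat $x$. The case $\delta\ge1$ is trivial, so let $\delta<1$. Assume (2.3) for $b$.

Each column shares a row with at most $a(a-1)$ others. We can thus split $T$ into at most $a^2$ classes within which no two columns share a row, and it suffices to treat one class.

Let $(J,I)$ be the optimal basis, and let $r,s$ belong to $(x^*,y^*)$. For any real vector $\Delta$ define

$$H(\Delta)=c'\Delta+\sum_k\big[(-s-A\Delta)_k^+-(-s_k)^+\big],$$

and put

$$\mathcal S(u)=\{\Delta:\ H(\Delta)\le u,\ 0\le x^*+\Delta\le\mathbf 1\}.$$

The function $H$ is convex, vanishes at 0, and equals $C(x^*+\Delta)-V$ when $x^*+\Delta$ is in the box. We must bound $\sum_{j\in T}\Delta_j^2$ on $\mathcal S(\delta n)$.

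*Step 1: correlation with independent signs.* Let $\zeta_j$, $j\in T$, be independent of each other and of the data. Let each equal $1$ or $-1$ with probability $p/2$ apiece and 0 otherwise, and put $\zeta_j=0$ off $T$. For $\tau>0$ and $\Delta\in\mathcal S(u)$,

$$V(c-\tau\zeta)\le V(c)+u-\tau\zeta'(x^*+\Delta).$$

Changing one cost at a time and using Lemma 2.1 gives $\mathbb E[V(c)-V(c-\tau\zeta)]\le \phi pn\tau^2/2$. Also $\mathbb E\zeta'x^*=0$. Optimizing over $\tau$ yields

$$\mathbb E\sup_{\Delta\in\mathcal S(u)}\zeta'\Delta\le\sqrt{2\phi pnu}.\tag{3.1}$$

*Step 2: variables at a bound.* Since $C(x)\ge L(x,y^*)$, every $\Delta\in\mathcal S(\delta n)$ satisfies $\sum_j|r_j||\Delta_j|\le\delta n$.

For $j\notin J$, condition on the basis and on all coordinates (2.2) except $r_j$. Then $c_j$ has its original law, restricted to a half-line with endpoint $(A'y^*)_j\in[-a,a]$. That half-line has probability at least $1/\phi$, so the conditional density of $r_j$ is at most $\phi^2$. Separating the indices with $|r_j|<\sqrt\delta$ from the others, we obtain

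$$\mathbb E\sup_{\mathcal S(\delta n)}\sum_{j\in T\setminus J}\Delta_j^2\le(1+\phi^2)\,n\sqrt\delta.\tag{3.2}$$

*Step 3: the positions of the basic variables.* Let $\mathcal F$ be generated by the basis and all coordinates (2.2) except $x_j^*$, $j\in J\cap T$. The function $H$ depends only on $c$ and $s$, so it is $\mathcal F$-measurable.

The cell is a product of intervals, $b=Ax^*-s$, and the columns in $T$ have disjoint supports. Hence, given $\mathcal F$, the $x_j^*$ with $j\in J\cap T$ are independent. By (2.3), their densities on $(0,1)$ lie between $1/K$ and $K$.

For $\varepsilon\in\{\frac12,\frac14,\frac18,\dots\}$, call $j\in J\cap T$ *hidden at level $\varepsilon$* if $\varepsilon\le x_j^*\le1-\varepsilon$. Form $\mathcal F_\varepsilon$ by adding to $\mathcal F$ the list of hidden indices and the values of all other $x_j^*$. Then $\mathcal F_\varepsilon\subseteq\mathcal F_{2\varepsilon}$, and the hidden variables remain independent given $\mathcal F_\varepsilon$. Using their conditional laws, define

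$$\psi_{j,\varepsilon}(z)=\mathbb E\big[\operatorname{dist}(x_j^*+z,[0,1])\mid\mathcal F_\varepsilon\big],\qquad \Psi_\varepsilon(\Delta)=\sum_{j\in J\cap T}\psi_{j,\varepsilon}(\Delta_j).$$

Almost surely nothing is hidden at level $\frac12$. Therefore $\Psi_{1/2}=0$ on $\mathcal S(\delta n)$.

*Step 4: passing from one level to the next.* We claim that, for $\varepsilon\le\frac14$,

$$\mathbb E\sup_{\mathcal S(\delta n)}(\Psi_\varepsilon-\Psi_{2\varepsilon})\le Kn\sqrt\delta.\tag{3.3}$$

Let $\mathcal D$ consist of all $\Delta$ such that $H(\Delta)\le\delta n$, $|\Delta_j|\le1$ for $j$ hidden at level $\varepsilon$, and $0\le x_j^*+\Delta_j\le1$ for every other column. This set is determined by $\mathcal F_\varepsilon$. By convexity of $H$ and the definition of a hidden index,

$$\mathcal S(\delta n)\subseteq\mathcal D,\qquad \varepsilon\mathcal D\subseteq\mathcal S(\varepsilon\delta n).\tag{3.4}$$

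Condition on $\mathcal F_\varepsilon$. Only hidden indices contribute to $\Psi_\varepsilon-\Psi_{2\varepsilon}$. For these, the $\psi_{j,2\varepsilon}$ are independent random 1-Lipschitz functions with means $\psi_{j,\varepsilon}$.

If $j$ is still hidden at level $2\varepsilon$, then $\psi_{j,2\varepsilon}$ equals a fixed function $\bar\psi_j$. (For $\varepsilon=\frac14$ take $\bar\psi_j=0$.) The opposite event has probability at most $p=\min(1,K\varepsilon)$; let $\iota_j$ be its indicator. Then $\chi_j=\psi_{j,2\varepsilon}-\bar\psi_j$ is $2\iota_j$-Lipschitz.

Let $\theta_j$ be independent fair signs. We use the contraction principle: for $L_j$-Lipschitz functions $f_j$ and any bounded set of vectors $\Delta$,

$$\mathbb E\sup_\Delta\sum_j\theta_jf_j(\Delta_j)\le\mathbb E\sup_\Delta\sum_j\theta_jL_j\Delta_j$$

(Ledoux and Talagrand, 1991, Theorem 4.12 and its proof). Symmetrization followed by contraction gives, still conditionally,

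$$\begin{aligned}\mathbb E\sup_{\mathcal D}\sum_j(\mathbb E\chi_j-\chi_j)(\Delta_j)&\le2\,\mathbb E\sup_{\mathcal D}\sum_j\theta_j\chi_j(\Delta_j)\\&\le4\,\mathbb E\sup_{\mathcal D}\sum_j\theta_j\iota_j\Delta_j\ \le\ 4\,\mathbb E\sup_{\mathcal D}\zeta'\Delta .\end{aligned}$$

For the last inequality, couple the $\iota_j$ below independent Bernoulli($p$) variables on $T$ and apply Jensen's inequality to the additional signs. The final expression depends only on $\mathcal D$ and the law of $\zeta$, so we may take $\zeta$ independent of all the data.

Now remove the conditioning. By (3.4) and (3.1), the result is at most $(4/\varepsilon)\sqrt{2\phi pn\cdot\varepsilon\delta n}\le Kn\sqrt\delta$. This proves (3.3).

*Step 5: conclusion.* Let $\varepsilon$ be the largest power of two not exceeding $\min(\frac14,\sqrt\delta)$. Summing (3.3) over the levels from $\varepsilon$ to $\frac14$ gives

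$$\mathbb E\sup_{\mathcal S(\delta n)}\Psi_\varepsilon\le Kn\,\omega(\delta).$$

For $j$ hidden at level $\varepsilon$ and $|z|\le1$,

$$\psi_{j,\varepsilon}(z)\ge\frac1K\int_\varepsilon^{1-\varepsilon}(|z|-u)^+\,du\ge\frac1{4K}\big[(|z|-\varepsilon)^+\big]^2,$$

so $z^2\le K\psi_{j,\varepsilon}(z)+2\varepsilon^2$. The expected number of indices in $J\cap T$ that are not hidden is at most $K\varepsilon n$, and each contributes at most one. Adding (3.2) completes the proof. □

**Remarks.** (a) The exponent $\frac12$ cannot be improved even for $A=0$. In that case a fraction of order $\sqrt\delta$ of the variables have $|c_j|\le\sqrt\delta$. Any $\lfloor n\sqrt\delta\rfloor$ of these can be moved to the opposite bound at total cost at most $\delta n$.

(b) For a program with $n$ rows and columns in total, $q$ steps of the extragradient method give an averaged pair with $C(x)-B(y)\le an/q$ (Nemirovski, 2004). By Theorem 3.1, its expected squared distance from $(x^*,y^*)$ is at most $K\omega(1/q)$ per coordinate. A number of iterations independent of $n$ thus recovers the solution and the prices to any given average accuracy.

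We return to (P). An *$N$-pair* consists of vectors $x_1,\dots,x_N$ and $y_1,\dots,y_{N+1}$ in the unit boxes that satisfy (2.1) in the first $N$ stages. Every complementary pair yields an $N$-pair. So does every optimal pair of a finite staircase program sharing its first $N+1$ stages with (P), even if its later data are chosen with knowledge of the noise.

**Theorem 3.2.** *Let (P) satisfy Assumptions A and B, and take suprema over all $N$-pairs.*

(i) *For every $N$,*

$$\mathbb E\sup\frac1{w_N}\sum_{i\le N}\big(\|x_i-x_i(N)\|^2+\|y_i-y_i(N)\|^2\big)\le K\,\omega(\ell_N/w_N).$$

(ii) *If $n_i\le n$ for all $i$, then for $t\le N/2$,*

$$\mathbb E\sup\frac1n\|x_t-x_t(N)\|^2\le KN^{-1/10}\log(2N).$$

**Proof.** For each $i\le N$, an $N$-pair is optimal for (P($i$)) with $c_i$ replaced by $c_i-A_{i+1,i}'y_{i+1}$. The added linear term varies by at most $\ell_i$ over the box. Hence $C(x;N)-B(y;N)\le\ell_N$, and (i) follows from Theorem 3.1.

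For (ii), write $\Delta_i=x_i-x_i(N)$ and $Z=\sup\sum_{i\le N}\|\Delta_i\|^2$. We may take $\ell_N=an$, so Theorem 3.1 gives $\mathbb EZ\le KnN^{1/2}\log(2N)$. Each $N$-pair has a stage $i\in[N/2,N]$ with $\|\Delta_i\|_1\le\sqrt{2nZ/N}$.

Consider the plan that follows $x$ through stage $i$ and $x(N)$ afterwards. By the optimality just noted, $C(x;i)\le C(x(N);i)+a\|\Delta_i\|_1$. The shortages in stage $i+1$, if $i<N$, increase by at most $a\|\Delta_i\|_1$. The plan is therefore within $2a\sqrt{2nZ/N}$ of the optimal value of (P($N$)).

By Markov's inequality, this bound exceeds $nN^{-1/5}$ with probability at most $KN^{-1/10}\log(2N)$. On that event use $\|\Delta_t\|^2\le n$. Off it, apply Theorem 3.1 to the columns of stage $t$ with $\delta=N^{-1/5}$. □

For finite range programs on a lattice of any dimension, with a bounded positive number of variables per site and stages formed by concentric shells, $\ell_N/w_N=O(1/N)$. Part (i) then says that all complementary pairs agree on average.

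## 4. Convergence of solutions and prices

Agreement on average leaves open what happens to any particular decision. We now treat individual coordinates.

An *independent continuation* of (P($N$)) is a finite staircase program whose first $N$ stages are those of (P) and whose later data are independent of those stages. Its matrix obeys the bounds in Assumption A, but its later costs and right-hand sides are arbitrary. Examples are (P($N'$)) for $N'\ge N$, and (P($N$)) with penalties for missing fixed terminal targets.

Fix such a continuation and condition on its later data. Let $(x,y)$ be optimal for (P($N$)), let $(\tilde x,\tilde y)$ be optimal for the continuation, and write $\Delta x=\tilde x-x$, and similarly for $y,r,s$. In the first $N$ stages both pairs are almost surely unique. We assume (2.3) for $b$ and $c$ in these stages.

For columns and rows in the first $N-1$ stages put

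$$D_j=-\Delta x_j\,\Delta r_j,\qquad D_k=-\Delta y_k\,\Delta s_k .$$

These are nonnegative by (2.1). Since $\Delta r=-A'\Delta y$ and $\Delta s=A\Delta x$ there, summation gives

$$\sum_{j\text{ in stages}\le i}D_j+\sum_{k\text{ in stages}\le i}D_k=\Delta y_{i+1}'A_{i+1,i}\,\Delta x_i\qquad(i\le N-1).\tag{4.1}$$

The right side is the transversality term of Romeijn, Smith and Bean (1992), evaluated on the difference of two pairs. We shall bound it by the increments of the left side. In what follows, $F_\lambda$ and $G_\mu$ refer to (P($N$)).

**Lemma 4.1.** *Let $j$ be a column in the first $N-1$ stages, and let $X=|\Delta x_j|$. There is a random variable $\Lambda>0$ such that*

$$\mathbb E[X^2\Lambda]\le K\,\mathbb ED_j,\qquad\text{and}\qquad X\le6\lambda F_\lambda\ \text{ whenever }\lambda\ge2\Lambda .$$

*The same holds for a row $k$ in these stages, with $|\Delta y_k|$, $D_k$ and $G_\lambda$.*

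**Proof.** For $\xi\in\mathbb R$, let $g(\xi)$ be the minimum of the objective of (P($N$)) when variable $j$ is fixed at $\xi$ and the others range over $[0,1]$. Define $\tilde g$ likewise for the continuation. Both functions are finite and convex. Almost surely $x_j$ and $\tilde x_j$ are their unique minimizers on $[0,1]$.

If $X=0$, take $\Lambda=1$. Suppose next that $\tilde x_j=x_j+X$ with $X>0$, and let

$$\Lambda=\frac{g(x_j+X/3)-g(x_j)}{X/3}>0 .$$

Use $x_j$ as a trial value when the cost is $c_j+\lambda$, and $x_j+X/3$ when it is $c_j-\lambda$. This gives $\lambda^2F_\lambda\ge(\lambda-\Lambda)X/3$, which implies the second assertion.

Let $A^j$ denote column $j$, and take $u\in(x_j+X/3,\ x_j+2X/3)$. Replace $b$ by $b-uA^j$ in both programs. Up to an additive constant, this turns $g(\xi)$ into $g(\xi+u)$, and likewise for $\tilde g$. Mark quantities belonging to optimal pairs of the shifted programs with a circle.

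The reduced cost $r_j^\circ$ is a subgradient of $g$ at $x_j^\circ+u>x_j+X/3$. Hence $r_j^\circ\ge\Lambda$, and so $x_j^\circ=0$.

The function $\tilde g$ is larger on $[u,\tilde x_j)$ than at $\tilde x_j$. Hence $\tilde x_j^\circ\ge\tilde x_j-u\ge X/3$, and so $\tilde r_j^\circ\le0$. It follows that

$$D_j(b-uA^j,c)\ge X\Lambda/3 .$$

If instead $\tilde x_j=x_j-X$, define $\Lambda$ using the point $x_j-X/3$. The same argument applies to the upper bound, with shifts $b+(1-u)A^j$ for $u\in(x_j-2X/3,\ x_j-X/3)$. In all cases,

$$\int_{-1}^1D_j(b+uA^j,c)\,du\ge X^2\Lambda/9 .$$

These shifts change at most $a$ entries of $b$, all in the first $N$ stages and each by at most one. By (2.3), $\mathbb ED_j(b+uA^j,c)\le(3\phi^2)^a\,\mathbb ED_j$. Taking expectations proves the first assertion. The statement for rows follows by symmetry. □

**Lemma 4.2.** *For a column $j$ and a row $k$ in the first $N-1$ stages,*

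$$\mathbb E(\Delta x_j)^2\le K(\mathbb ED_j)^{1/2},\qquad \mathbb E(\Delta y_k)^2\le K(\mathbb ED_k)^{1/2}.\tag{4.2}$$

*Moreover, for every integer $q\ge1$,*

$$\mathbb E|\Delta x_j\,\Delta y_k|\le K2^{-q}+Kq^{2/3}(\mathbb ED_j\cdot\mathbb ED_k)^{1/3}.\tag{4.3}$$

**Proof.** Let $X,\Lambda$ be as in Lemma 4.1, and let $Y,\Lambda'$ be their counterparts for row $k$. Since $X\le1$, for every $\lambda>0$ we have

$$X^2\le6\lambda F_\lambda+2X^2\Lambda/\lambda .$$

Taking expectations and optimizing over $\lambda$ gives the first part of (4.2). The second part is symmetric.

For (4.3), put $\eta=2^{-q}$ and

$$F=1+\sum_{l=0}^qF_{2^{-l}},\qquad G=1+\sum_{l=0}^qG_{2^{-l}}.$$

By Lemma 2.1, $\mathbb E[FG]\le Kq^2$. There are three cases for $\Lambda$.

- If $2\Lambda\le\eta$, then $X\le6\eta F_\eta$.
- If $\eta<2\Lambda\le1$, a dyadic $\lambda\in[2\Lambda,4\Lambda)$ gives $X\le24\Lambda F$.
- If $2\Lambda>1$, then $X\le24\Lambda F$ because $X\le1\le F$.

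In the last two cases $X\le(24X^2\Lambda F)^{1/3}$. The same alternatives hold for $Y$, and $X,Y\le1$. Therefore

$$XY\le6\eta(F_\eta+G_\eta)+24^{2/3}(X^2\Lambda)^{1/3}(Y^2\Lambda')^{1/3}(FG)^{1/3}.$$

Hölder's inequality and Lemmas 2.1 and 4.1 give (4.3). □

From (4.2) and the Cauchy–Schwarz inequality alone, one would get the exponent $\frac14$ in place of $\frac13$ in (4.3). The improvement comes from the joint bound in Lemma 2.1, and it is what takes the next theorem from two dimensions to three.

Put $h(z)=\sqrt z\,\log(2+z)$. We can now prove our main result on (P) and (D).

**Theorem 4.3.** *Let (P) satisfy Assumptions A and B, and suppose that*

$$\sum_{i=1}^\infty\frac1{h(\ell_i)}=\infty.\tag{4.4}$$

*Then there is a random pair $(x^*,y^*)$, almost surely complementary, such that for every stage $t$,*

$$\mathbb E\big[\|x_t(N)-x_t^*\|^2+\|y_t(N)-y_t^*\|^2\big]\to0\qquad(N\to\infty).\tag{4.5}$$

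*The same holds, with the same limit, if each (P($N$)) is replaced by any independent continuation.*

*If $m_i+n_i\le n$ for all $i$, then for $N-t\ge3$ the expectation in (4.5) is at most*

$$Kn\,\frac{\log(N-t)}{N-t}.\tag{4.6}$$

**Proof.** Compare (P($N$)) with an independent continuation, and let $W_i$ be the expectation of (4.1). The sequence $W_i$ is nonnegative and nondecreasing, and $W_i\le\ell_i$.

Fix $t\le N-3$ and suppose $W_t>0$. For $t<i\le N-2$, apply (4.3) to each nonzero entry of $A_{i+1,i}$. Each row and column occurs at most $a$ times, so Hölder's inequality gives

$$W_i\le K\ell_i2^{-q}+Kq^{2/3}\ell_i^{1/3}(W_{i+1}-W_{i-1})^{2/3}.$$

Choose the least $q\ge1$ for which the first term is at most $W_t/2$. Then $q\le K\log(2+\ell_i/W_t)$, and

$$W_{i+1}\ge(1+z)W_{i-1},\qquad z=\frac1{Kq}\sqrt{\frac{W_{i-1}}{\ell_i}}\le1 .$$

Since $1-(1+z)^{-1/2}\ge z/4$ on $[0,1]$, we obtain

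$$W_{i-1}^{-1/2}-W_{i+1}^{-1/2}\ge\frac1{Kq\sqrt{\ell_i}}\ge\frac{W_t^{-1/2}}{K\,h(\ell_i/W_t)} .$$

The left sides sum to at most $2W_t^{-1/2}$. Hence there is a constant $K_0=K_0(a,\phi)$ such that

$$\sum_{i=t+1}^{N-2}\frac1{h(\ell_i/W_t)}\le K_0.\tag{4.7}$$

For fixed $\varepsilon>0$, the ratio $h(\ell/\varepsilon)/h(\ell)$ is bounded over $\ell\ge1$. By (4.4), therefore, (4.7) is incompatible with $W_t\ge\varepsilon$ once $N$ is large. Thus $W_t\to0$, uniformly over continuations.

By (4.2) and the Cauchy–Schwarz inequality,

$$\mathbb E\big[\|\Delta x_t\|^2+\|\Delta y_t\|^2\big]\le K\sqrt{(m_t+n_t)W_t}.\tag{4.8}$$

As the bound on $W_t$ is uniform, we may average over the later data. Taking (P($N'$)) as the continuation shows that $(x_t(N),y_t(N))$ is Cauchy in mean square. Let $(x_t^*,y_t^*)$ be its limit. By (4.8), every sequence of independent continuations has the same limit.

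Along a subsequence, all coordinates converge almost surely. Conditions (2.1) are closed and each involves finitely many coordinates, so the limit is complementary.

Finally, suppose $m_i+n_i\le n$. Take $\ell_i=an$ and $M=N-t$. Then (4.7) reads $M-2\le K_0\,h(an/W_t)$, which implies $W_t\le Kn(\log M/M)^2$. Substituting this in (4.8) and letting $N'\to\infty$ proves (4.6). □

**Remarks.** (a) Condition (4.4) holds when $\ell_i=O(i^2)$. For fixed $t$, (4.7) and (4.8) give the rate $O(N^{-1/2}\log N)$ in (4.5) if $\ell_i=O(i)$, and $O(1/\log\log N)$ if $\ell_i=O(i^2)$.

(b) The noise in $b$ cannot be omitted. Write the example of Section 3 on $\mathbb Z^3$, with cubical shells as stages. Freezing the variables of stage $N+1$ at 0 or at 1, by means of large costs, gives two independent continuations. Imbrie (1985) proved that, for Gaussian costs of sufficiently small variance, the optimal value of the variable at the origin agrees with the boundary value with probability close to one, uniformly in $N$. The two continuations therefore have no common limit.

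## 5. An application to production planning with many items

Romeijn, Smith and Bean (1992) illustrated their theory with a discounted problem for a single item. Consider instead many items, linked by bills of materials, shipments and shared resources:

$$\text{(Q)}\qquad\min\sum_{i=1}^\infty(k_i'P_i+h_i'S_i+\mathbf 1'v_i+\mathbf 1'o_i)$$

subject to

$$S_{i-1}+RP_i-S_i+v_i\ge d_i,\qquad UP_i-o_i\le g_i,$$

$$0\le P_i\le\mathbf 1,\qquad 0\le S_i\le\mathbf 1,\qquad v_i,o_i\ge0\qquad(i=1,2,\dots).$$

In period $i$, the vector $P_i$ gives the activity levels and $S_i$ the closing stocks, with $S_0=0$. Their unit costs are $k_i$ and $h_i$. The matrix $R$ gives the net outputs of the activities and $U$ their use of resources. Demands are $d_i$ and capacities are $g_i$. Outside purchases $v_i$ and overtime $o_i$ are available at unit price.

**Assumptions.**

(i) The entries of $R$ and $U$ have absolute value at most one, and each of their rows and columns has at most $a_0$ nonzero entries.

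(ii) The entries of $k_i,h_i,d_i,g_i$ are independent Gaussians of variance $\sigma^2>0$, with means of absolute value at most $\beta$.

**Theorem 5.1.** *Suppose that (Q) satisfies (i) and (ii).*

(a) *If each period has at most $n$ activities, stocks and constraints in total, the finite horizon plans and prices converge in mean square to a complementary pair. In the first period, the expected squared error of the $N$-period plan and prices, divided by $n$, is at most $K\log N/N$ for $N\ge4$. The bound of Theorem 3.2(ii) holds simultaneously for all demands, capacities and costs after period $N+1$. The constants depend only on $a_0$, $\beta$ and $\sigma$.*

(b) *Suppose instead that the items, activities and resources are located at the points of $\mathbb Z^2$, with boundedly many at each point, and that $R$ and $U$ connect only locations a bounded distance apart. Then every optimal decision and price, computed over expanding boxes in space and time, converges in mean square. The limit is complementary and is unchanged by independent continuations outside the boxes.*

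**Proof.** After the resource constraints are multiplied by $-1$, Assumption A holds with $a=2a_0+2$. Assumption B holds with $\phi$ depending only on $a_0$, $\beta$ and $\sigma$. Part (a) follows from Theorems 4.3 and 3.2.

For (b), give a variable at location $p$ in period $i$ the radius $\max(\|p\|_\infty,i)$. Choose $\varrho\ge1$ so that the radii of any two variables in the same row differ by at most $\varrho$. Put each variable in stage $\lceil\text{radius}/\varrho\rceil$. Put each nonzero row in the largest stage of its variables, and discard zero rows.

This is a staircase arrangement whose truncations are the boxes in the statement. Stage $i$ has $O(i^2)$ variables, so $\ell_i=O(i^2)$ and Theorem 4.3 applies. □

In particular, the horizon needed for a given average accuracy is the same for ten items as for ten million, whatever sparse network connects them.

## 6. Conclusions

For sparse programs with bounded variables and prices, random costs and right-hand sides satisfying Assumption B give an error bound that is independent of size and sharp up to a logarithm. They also make the finite horizon decisions and prices of an undiscounted infinite program converge, even when the links between stages grow quadratically. Perturbing the costs alone gives neither conclusion.

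The results have three limitations. For Gaussian noise, our constants grow exponentially in $1/\sigma^2$. Theorem 4.3 concerns continuations independent of the noise; for arbitrary complementary pairs we have proved the averaged bounds of Theorem 3.2, but not uniqueness. Finally, we do not know whether coordinatewise convergence extends to all lattice programs in four or more dimensions.

## Appendix

**Proof of Lemma 2.1.** Write $V(\gamma,\beta)$ for the value when $c_j=\gamma$ and $b_k=\beta$. By (2.1), its slope in $\gamma$ is 1 for $\gamma<-a$ and 0 for $\gamma>a$. Its slope in $\beta$ is 0 for $\beta<-a$ and 1 for $\beta>a$. The integral of a second difference with step $\lambda$ is $\lambda^2$ times the total change of slope. This proves the first two identities.

Put $f=\lambda^2F_\lambda$ and $u(\gamma,\beta)=V(\gamma,\beta+\mu)-V(\gamma,\beta)$, so that

$$\mu^2G_\mu=u(\gamma,\beta)-u(\gamma,\beta-\mu).$$

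For $\beta\le-a-\mu$ we have $u=0$. For $\beta\ge a$ we have $u=\mu$ and $f(\gamma,\beta)=f(\gamma,a)$. A change of variable therefore gives

$$\int f\,\mu^2G_\mu\,d\beta=\mu^2f(\gamma,a)+\int\big[f(\gamma,\beta)-f(\gamma,\beta+\mu)\big]\,u(\gamma,\beta)\,d\beta .$$

Let $w(\gamma,\beta)=u(\gamma+\lambda,\beta)-u(\gamma,\beta)$. This function has compact support, and the bracket above equals $w(\gamma,\beta)-w(\gamma-\lambda,\beta)$. Integrating in $\gamma$ and changing variable once more, we find

$$\lambda^2\mu^2\iint F_\lambda G_\mu\,d\gamma\,d\beta=\lambda^2\mu^2-\iint w^2\,d\gamma\,d\beta\le\lambda^2\mu^2 .$$

The bounds on expectations follow from independence and the upper bound on the densities. □

**Proof of Lemma 2.2.** On a cell, the basic pair $(x,y)$ satisfies (2.1). If $\hat x$ is another optimal plan, then $(\hat x,y)$ also satisfies (2.1). This forces $\hat x_j=x_j$ for $j\notin J$ and $(A\hat x-b)_I=0$. Since $A_{IJ}$ is nonsingular, $\hat x=x$. By symmetry $y$ is unique too. The pair determines its basis, so the cells are disjoint.

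For any $(b,c)$, consider the program

$$\min\{c'x+\mathbf 1'v:\ Ax+v-v^\circ=b,\ 0\le x\le\mathbf 1,\ v,v^\circ\ge0\}.$$

It is feasible and has finite value, so it has an optimal simplex basis. The variables $v_k$ and $v_k^\circ$ cannot both be basic. Let $J$ index the basic $x_j$, and let $I$ index the rows in which neither $v_k$ nor $v_k^\circ$ is basic. Assign $y_k=1$ if $v_k$ is basic and $y_k=0$ if $v_k^\circ$ is basic.

This is a basis in our sense, and $(b,c)$ lies in the closure of its cell. There are finitely many cells, and their boundaries have measure zero. □
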